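# Sharp error estimates for the logarithmic barrier method in stochastic linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract:** For strongly convex stochastic linear quadratic problems with non-negative controls, Bonnans and Silva proved that the logarithmic barrier method converges with order $\varepsilon^{1/2}$. Under their assumptions we determine the error up to constant factors, and show that their order is attained exactly when strict complementarity fails. We then prove that noise improves the order. Suppose that the diffusion is uncontrolled, that a noise independent of the coefficients acts in the directions of the control, that the terminal weight is positive definite, and that the control matrices satisfy a regularity and a nondegeneracy condition. Then, with no hypothesis on the solution, the control converges with order $\varepsilon^{3/4}$, and the state and adjoint state with order $\varepsilon|\log\varepsilon|$. The first bound extends to a class of controlled diffusions. For deterministic continuous data and an injective control matrix, both orders are exact and the leading terms are given by local times.

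**Key-words:** Stochastic control, linear quadratic problems, logarithmic barrier, central path, strict complementarity, local time.

## 1 Introduction

Stochastic linear quadratic (LQ) problems are basic models in engineering and finance. One minimizes a cost of the form

$$\tfrac12\mathbb E\Big(\int_0^T\big[u^\top Ru+(y-\bar y)^\top C(y-\bar y)\big]dt+y(T)^\top My(T)\Big),$$

where the state $y$ solves a stochastic differential equation that is affine in $(y,u)$. Without constraints, Riccati equations give the solution [14]. Constrained problems with a scalar state have been solved for cones by Hu and Zhou [8] and for intervals by Miao and Bai [9]. In general the constraint has to be approximated.

For the constraint $u\ge0$, a standard approximation adds $-\varepsilon\sum_i\log u^i$ to the running cost. See Weiser [13] and Ulbrich and Ulbrich [12] for deterministic problems. In the stochastic case, the best result known to us is due to Bonnans and Silva [2, Theorem 3]. With $J_0$ the cost, $m$ the number of controls and $(p,q)$ the adjoint state, it reads

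$$\begin{gathered}J_0(u_\varepsilon)-J_0(u_0)\le\varepsilon mT,\\ \mathcal E(\varepsilon):=\|u_\varepsilon-u_0\|_2^2+\|y_\varepsilon-y_0\|_{2,\infty}^2+\|p_\varepsilon-p_0\|_{2,\infty}^2+\|q_\varepsilon-q_0\|_2^2=O(\varepsilon).\end{gathered}\tag{1}$$

Better orders are known for deterministic problems. Alvarez, Bolte, Bonnans and Silva [1] obtain $\varepsilon|\log\varepsilon|$ in $L^1$ for ordinary differential equations, and the order $\varepsilon^{3/4}$ in $L^2$ appears for elliptic equations in [3]. These results assume that the unknown solution is strictly complementary and meets the constraint in a nondegenerate way.

In this work we improve (1) in three steps.

- Under the assumptions of [2], Theorem 2 gives matching upper and lower bounds for $\mathcal E(\varepsilon)$ and the exact first order term of the cost.
- Under conditions on the data alone, (H3) together with (H4) or (H4′), Theorem 7 proves strict complementarity and $\mathcal E(\varepsilon)=O(\varepsilon^{3/2})$. Under (H4), which says that the diffusion is uncontrolled, the last three terms of $\mathcal E(\varepsilon)$ are $O(\varepsilon^2\log^2\varepsilon)$. The coefficients may be random, and the noise may be degenerate and state dependent.
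- For deterministic data satisfying (H3), (H4) and (H5), Theorem 12 computes the leading terms of the errors. Those of the control and of the state never vanish.

Several tools come from earlier work. We use the smoothing function of Chen and Harker [4], the comparison with a pointwise barrier problem from [1], and the monotonicity method for forward-backward equations (see Peng and Wu [10]). The central step is a lower bound on $q_0$, obtained by reflecting the Brownian motion on a short interval. Modifications of the Brownian motion on an interval are used for regularity estimates by Geiss and Ylinen [7] and Zhou [15]. Short-time increments give upper bounds on the martingale integrand in [6], and its sign is studied for decoupled equations in [5].

Section 2 states the two problems and their optimality conditions. Section 3 contains the results and their proofs.

## 2 Problem Statement and Optimality Conditions

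Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, let $(\mathcal F_t)$ be its augmented filtration, and write $\mathbb E_t:=\mathbb E(\cdot|\mathcal F_t)$. All processes are progressively measurable, and

$$\|v\|_2^2:=\mathbb E\int_0^T|v|^2dt,\qquad\|v\|_{2,\infty}^2:=\mathbb E\sup_{t\le T}|v(t)|^2 .$$

Let $\mathcal U$ be the Hilbert space of $\mathbb R^m$-valued processes with $\|u\|_2<\infty$, and $\mathcal U^+$ its non-negative cone. We regard elements of $\mathcal U$ as scalar functions of $(t,\omega,i)$, with the measure $\mu:=dt\otimes\mathbb P\otimes(\text{counting measure})$ of total mass $mT$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the data, and $a\asymp b$ if also $b\lesssim a$.

The state equation is

$$dy=(A_0y+B_0u+D_0)dt+\sum_{k=1}^d\sigma^k(t,y,u)dW^k,\qquad y(0)=x_0\in\mathbb R^n,\tag{2}$$

where $\sigma^k(t,y,u):=A_ky+B_ku+D_k$. The following assumptions, which are those of [2], are always in force.

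**(H1)** The processes $A_k,B_k,D_k$, $0\le k\le d$, are bounded.

**(H2)** The processes $R,C$ and the $\mathcal F_T$-measurable matrix $M$ are bounded, symmetric and positive semidefinite. Moreover $R\ge\alpha\,\mathrm{Id}$ for some $\alpha>0$, and $\|\bar y\|_{2,\infty}<\infty$.

### 2.1 The initial problem

Let $J_0(u)$ be the cost displayed in the introduction. Constant factors are normalized so that the barrier equation below is the one used in [2]. The initial problem is

$$\text{Min }J_0(u)\quad\text{subject to }u\in\mathcal U^+.\tag{$\mathcal{CP}_0$}$$

The adjoint state associated with $u$ solves

$$dp=-\Big(A_0^\top p+\sum_{k\ge1}A_k^\top q^k+C(y-\bar y)\Big)dt+q\,dW,\qquad p(T)=My(T),\tag{3}$$

and the gradient of the cost is

$$\lambda:=\nabla J_0(u)=Ru+B_0^\top p+\sum_{k\ge1}B_k^\top q^k.\tag{4}$$

The Hessian of $J_0$ is $Q=R+K$, where $K$ is a bounded, self-adjoint, positive semidefinite operator on $\mathcal U$. Fix $\beta$ with $\alpha\le Q\le\beta$.

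We call (2)–(3) *homogeneous* when the $D_k$ and $\bar y$ are replaced by zero and the initial value is free. Standard estimates [14] give, for square integrable solutions of the homogeneous equations on $[t,T]$,

$$\mathbb E_t\Big(\sup_{[t,T]}(|y|^2+|p|^2)+\int_t^T|q|^2dr\Big)\lesssim|y(t)|^2+\mathbb E_t\int_t^T|u|^2dr.\tag{5}$$

If $\bar y$ is bounded, the same holds for the full equations with $1$ added on the right. Itô's formula gives

$$p(t)\cdot y(t)=\mathbb E_t\Big(y(T)^\top My(T)+\int_t^T\Big[y^\top C(y-\bar y)+u^\top Ru-\lambda\cdot u-p\cdot D_0-\sum_{k\ge1}q^k\cdot D_k\Big]dr\Big).\tag{6}$$

Problem $(\mathcal{CP}_0)$ has a unique solution $u_0$, with associated processes $y_0,p_0,q_0,\lambda_0$. It is characterized by $u_0\ge0$, $\lambda_0\ge0$ and $u_0\lambda_0=0$, $\mu$-a.e. Set

$$s:=u_0+\lambda_0,\qquad\mathcal A:=\{\lambda_0>0\},\qquad\mathcal I:=\{u_0>0\},\qquad\mathcal D:=\{s=0\}.$$

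*Strict complementarity* means that $\mu(\mathcal D)=0$.

### 2.2 The penalized problem

For $\varepsilon>0$ the penalized problem is

$$\text{Min }J_\varepsilon(u):=J_0(u)-\varepsilon\int\log u\,d\mu\quad\text{subject to }u\in\mathcal U^+.\tag{$\mathcal{CP}_\varepsilon$}$$

For $\rho>0$ and $x\in\mathbb R$ define

$$\varphi_\varepsilon(\rho,x):=\frac{\sqrt{x^2+4\rho\varepsilon}-x}{2\rho},\qquad g_\varepsilon:=\varphi_\varepsilon-\varphi_0=\frac{2\varepsilon}{\sqrt{x^2+4\rho\varepsilon}+|x|},\qquad\psi_\varepsilon(x):=\frac{\varepsilon}{\sqrt\varepsilon+|x|}.$$

The function $\varphi_\varepsilon(\rho,\cdot)$ is $1/\rho$-Lipschitz, and $g_\varepsilon(\rho,x)\asymp\psi_\varepsilon(x)$ for $\rho$ in a compact subset of $(0,\infty)$. For real $a,b$ and $\varepsilon\ge0$,

$$a\ge0,\ b\ge0,\ ab=\varepsilon\quad\Longleftrightarrow\quad a=\varphi_\varepsilon(\rho,b-\rho a).\tag{7}$$

The map $\mathcal T_\varepsilon(u):=\varphi_\varepsilon(\beta,\nabla J_0(u)-\beta u)$ is a contraction of $\mathcal U$ with constant $1-\alpha/\beta$. By (7), the fixed point of $\mathcal T_0$ is $u_0$. For $\varepsilon>0$, the fixed point $u_\varepsilon$ is positive and satisfies $\lambda_\varepsilon:=\nabla J_0(u_\varepsilon)=\varepsilon/u_\varepsilon$. In particular $1/u_\varepsilon\in\mathcal U$. The gradient inequalities for $J_0$ and $-\log$ then show that $u_\varepsilon$ is the unique solution of $(\mathcal{CP}_\varepsilon)$. Its state and adjoint state are denoted by $y_\varepsilon$ and $(p_\varepsilon,q_\varepsilon)$.

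## 3 Main Results

### 3.1 The exact order of the error

**Lemma 1.** *For all $\varepsilon>0$, we have $\|u_\varepsilon-u_0\|_2^2\asymp\int\psi_\varepsilon(s)^2d\mu$.*

*Proof.* Put $z:=\lambda_0-\beta u_0$, so that $|z|\asymp s$. We have

$$u_\varepsilon-u_0=g_\varepsilon(\beta,z)+\mathcal T_\varepsilon(u_\varepsilon)-\mathcal T_\varepsilon(u_0).$$

The contraction property therefore gives

$$\tfrac12\|g_\varepsilon(\beta,z)\|_2\le\|u_\varepsilon-u_0\|_2\le\tfrac\beta\alpha\|g_\varepsilon(\beta,z)\|_2,\tag{8}$$

and the result follows. $\square$

**Theorem 2.** *Assume (H1) and (H2). Then*

$$\mathcal E(\varepsilon)\asymp\sum_{i=1}^m\mathbb E\int_0^T\frac{\varepsilon^2}{\varepsilon+(u_0^i+\lambda_0^i)^2}\,dt.\tag{9}$$

*As $\varepsilon\downarrow0$, $(u_\varepsilon-u_0)/\sqrt\varepsilon$ converges in $\mathcal U$ to the unique solution $v$ of*

$$v=0\text{ on }\mathcal A,\qquad Qv=0\text{ on }\mathcal I,\qquad v>0\text{ and }v\,Qv=1\text{ on }\mathcal D.\tag{10}$$

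*Furthermore, $\mathcal E(\varepsilon)=o(\varepsilon)$ if $\mu(\mathcal D)=0$, $\mathcal E(\varepsilon)\asymp\varepsilon$ otherwise, and*

$$J_0(u_\varepsilon)-J_0(u_0)=\varepsilon\big(\mu(\mathcal A)+\tfrac12\mu(\mathcal D)\big)+o(\varepsilon).\tag{11}$$

*Proof.* Lemma 1 and (5) give (9). The right side of (9), divided by $\varepsilon$, lies in $[\mu(\mathcal D),mT]$ and tends to $\mu(\mathcal D)$. This proves the alternative for $\mathcal E(\varepsilon)$.

The process $v_\varepsilon:=(u_\varepsilon-u_0)/\sqrt\varepsilon$ is the fixed point of

$$\hat{\mathcal T}_\varepsilon(v):=\varphi_1\big(\beta,z/\sqrt\varepsilon+Qv-\beta v\big)-\varphi_0\big(\beta,z/\sqrt\varepsilon\big).$$

For fixed $v$, this expression is dominated by $\beta^{-1/2}+|Qv-\beta v|/\beta$. It converges pointwise to $0$ on $\mathcal A$, to $v-Qv/\beta$ on $\mathcal I$, and to $\varphi_1(\beta,Qv-\beta v)$ on $\mathcal D$. Hence it converges in $\mathcal U$ to a limit $\hat{\mathcal T}(v)$.

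All these maps are contractions with constant $1-\alpha/\beta$, and by (7) the equation $v=\hat{\mathcal T}(v)$ is (10). Its solution satisfies

$$\|v_\varepsilon-v\|_2\le\tfrac\beta\alpha\|\hat{\mathcal T}_\varepsilon(v)-\hat{\mathcal T}(v)\|_2\to0 .$$

Finally, let $\delta u:=u_\varepsilon-u_0$. The product $\lambda_0\delta u$ equals $\varepsilon-\delta u\,Q\delta u$ on $\mathcal A$ and vanishes elsewhere. Thus

$$J_0(u_\varepsilon)-J_0(u_0)=\varepsilon\mu(\mathcal A)+\int\big(\tfrac12-\mathbf 1_{\mathcal A}\big)\,\delta u\,Q\delta u\,d\mu.\tag{12}$$

Since $v_\varepsilon Qv_\varepsilon\to\mathbf 1_{\mathcal D}$ in $L^1(\mu)$, we obtain (11). $\square$

### 3.2 Faster convergence in the presence of noise

By (9), we have to bound the time that $s$ spends near zero. We begin by describing the ways in which a constraint can become active.

A *facet* is a pair $F=(I,i)$ with $I\subset\{1,\dots,m\}$ and $i\notin I$. Write $I'$ for the complement of $I\cup\{i\}$. Define $h_F(t,\omega)\in\mathbb R^m$ by

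$$h_F^i=1,\qquad h_F^j=0\ \ (j\in I'),\qquad(Rh_F)^j=0\ \ (j\in I),$$

and put $\rho_F:=(Rh_F)^i=h_F^\top Rh_F\ge\alpha$. Both are bounded smooth functions of $R$. Whenever three vectors satisfy $\lambda=Ru+\xi$, we have

$$h_F\cdot\xi=\lambda^i-\rho_Fu^i+\sum_{j\in I}h_F^j\lambda^j-\sum_{j\in I'}(Rh_F)^ju^j.\tag{13}$$

The next assumption concerns the data only.

**(H3)** There are $S\subset\{1,\dots,d\}$ and $\kappa>0$ with the following properties.

- (a) The data $A_k,B_k,D_k,R,C,\bar y,M$ are adapted to the augmented filtration of $(W^k)_{k\notin S}$. In that filtration, $B_0$ and $R$ are Itô processes with bounded coefficients.
- (b) $\sum_{k\in S}\sigma^k(t,y,u)\sigma^k(t,y,u)^\top\ge\kappa B_0B_0^\top$ for all $(t,\omega,y,u)$.
- (c) $M\ge\kappa\,\mathrm{Id}$, and $|B_0h_F|\ge\kappa$ for every facet $F$.

For deterministic data one takes $S=\{1,\dots,d\}$, and (a) says that $B_0$ and $R$ are Lipschitz in time. Condition (b) requires noise only in the range of $B_0$. The second part of (c) holds for small $\kappa$ if $B_0$ is uniformly injective. For diagonal $R$, it only asks that the columns of $B_0$ stay away from zero.

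We combine (H3) with one of two structural assumptions.

**(H4)** $B_k=0$ for $k\ge1$.

**(H4′)** $R$ is diagonal. Each $k\ge1$ with $B_k\not\equiv0$ belongs to $S$, and $\sigma^k(t,y,u)=u^{i(k)}b_k(t)$ for some index $i(k)$ and some process $b_k$.

For $\varepsilon\ge0$ and $F=(I,i)$, set

$$\xi_\varepsilon:=B_0^\top p_\varepsilon,\qquad X_F:=h_F\cdot\xi_0,\qquad\Gamma_F:=\{(t,\omega):\lambda_0^j=0\ (j\in I),\ u_0^j=0\ (j\in I')\}.$$

For each $i$, the sets $\Gamma_{(I,i)}$ cover $[0,T]\times\Omega$. Under (H4), identity (13) gives

$$X_F=\lambda_0^i-\rho_Fu_0^i\quad\text{and}\quad|X_F|\asymp s^i\qquad\text{on }\Gamma_F.\tag{14}$$

The next two lemmas show that each $X_F$ has a nondegenerate martingale part.

**Lemma 3.** *Assume $M\ge\kappa\,\mathrm{Id}$. There is $\gamma>0$ such that every square integrable solution of the homogeneous equations on $[t,T]$ with $\lambda\cdot u\le0$ satisfies*

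$$p(t)\cdot y(t)\ge\gamma\big(|y(t)|^2+|p(t)|^2\big)\quad\text{a.s.}$$

*Proof.* Let $U:=\mathbb E_t\int_t^T|u|^2dr$. By (6), $p(t)\cdot y(t)\ge\kappa\,\mathbb E_t|y(T)|^2+\alpha U$.

The drift of $|y|^2$ is at least $-c|y|^2-|u|^2$ for some constant $c$. Applying Itô's formula to $e^{cr}|y(r)|^2$, we get $|y(t)|^2\lesssim\mathbb E_t|y(T)|^2+U$. Finally, $|p(t)|^2\lesssim|y(t)|^2+U$ by (5). $\square$

Let $\sigma_0$ be the matrix with columns $\sigma^k(t,y_0,u_0)$.

**Lemma 4.** *Assume (H3). For a.a. $(t,\omega)$, all $v\in\mathbb R^d$ supported in $S$, and all $a\in\mathbb R^m$,*

$$q_0v\cdot\sigma_0v\ge\gamma\big(|\sigma_0v|^2+|q_0v|^2\big),\tag{15}$$

$$|a|^2\sum_{k\in S}(B_0a\cdot q_0^k)^2\ge\kappa\gamma^2|B_0a|^4.\tag{16}$$

*Proof.* By the Lebesgue differentiation theorem, almost every $t<T$ satisfies

$$\frac1\tau\int_t^{t+\tau}\mathbb E\big(|\sigma_0(r)-\sigma_0(t)|^2+|q_0(r)-q_0(t)|^2\big)dr\to0\quad\text{as }\tau\downarrow0 .$$

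Fix such a $t$ and a unit vector $v$ supported in $S$. Define

$$\tilde W(r):=W(r)-2vv^\top\big[W(r\wedge(t+\tau))-W(r\wedge t)\big].$$

This is a Brownian motion with the same filtration as $W$. Every $\mathcal F_T$-measurable variable is a function of $W$, and we mark with a tilde the same function of $\tilde W$. This operation preserves laws. It fixes the $\mathcal F_t$-measurable variables and, by (H3)(a), the data.

Thus $(\tilde u_0,\tilde y_0,\tilde p_0,\tilde q_0)$ solves the optimality system with the same data, driven by $\tilde W$. On $[t+\tau,T]$ the two Brownian motions have the same increments. The differences $\delta u:=u_0-\tilde u_0$, $\delta y:=y_0-\tilde y_0$, and so on, therefore solve the homogeneous equations there. They also satisfy

$$\delta\lambda\cdot\delta u=-\lambda_0\cdot\tilde u_0-\tilde\lambda_0\cdot u_0\le0 .$$

Put $\Delta W:=W(t+\tau)-W(t)$. By the choice of $t$, and since the drift is square integrable,

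$$y_0(t+\tau)=y_0(t)+\sigma_0(t)\Delta W+o(\sqrt\tau)\quad\text{in }L^2(\Omega).$$

The same holds for $p_0$, with $q_0$ in place of $\sigma_0$. Subtracting the reflected expansions gives, in $L^2(\Omega)$,

$$\frac{\delta y(t+\tau)}{2\sqrt\tau}=\zeta\,\sigma_0(t)v+o(1),\qquad\frac{\delta p(t+\tau)}{2\sqrt\tau}=\zeta\,q_0(t)v+o(1).\tag{17}$$

Here $\zeta:=v\cdot\Delta W/\sqrt\tau$ is standard normal and independent of $\mathcal F_t$.

Apply Lemma 3 at time $t+\tau$, divide by $4\tau$, take $\mathbb E_t$ and pass to the limit in $L^1(\Omega)$. This gives (15) for the chosen $v$. A countable dense set of directions gives it for all $v$ simultaneously.

By (H3)(b), the equation $\sigma_0v=B_0a$ has a solution supported in $S$, and the one of least norm satisfies $|v|\le|a|/\sqrt\kappa$. Then (15) gives $B_0a\cdot q_0v\ge\gamma|B_0a|^2$, and the Cauchy–Schwarz inequality yields (16). $\square$

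We recall some facts from [11, Chapter VI, §1]. A continuous semimartingale $X$ has local times $L_t^x(X)$, continuous in $t$ and right-continuous in $x$. The measure $dL^x$ is carried by $\{X=x\}$. Tanaka's formulas read

$$d|X-x|=\operatorname{sgn}(X-x)\,dX+dL^x,\qquad dX^+=\mathbf 1_{\{X>0\}}dX+\tfrac12dL^0,$$

with $\operatorname{sgn}(0)=-1$. Almost surely, for all Borel functions $f\ge0$,

$$\int_0^Tf(t,X(t))\,d\langle X\rangle_t=\int_{\mathbb R}\int_0^Tf(t,x)\,dL_t^x\,dx.\tag{18}$$

If the finite variation part of $X$ charges no level set of $X$, then $L$ is jointly continuous. By (18), this is the case for an Itô process with $d\langle X\rangle\ge\nu\,dt$, $\nu>0$.

**Lemma 5.** *Assume (H3), and (H4) or (H4′). For every $i$ and $0<\varepsilon\le1/2$,*

$$\mathbb E\int_0^T\psi_\varepsilon(s^i)^2dt\lesssim\varepsilon^{3/2},\qquad\Big\|\int_0^T\psi_\varepsilon(s^i)\,dt\Big\|_{L^2(\Omega)}\lesssim\varepsilon|\log\varepsilon|.\tag{19}$$

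*Proof.* We first check that $\min_I|X_{(I,i)}|\lesssim s^i$. Under (H4) this follows from (14). Under (H4′), $h_{(I,i)}$ is the $i$th basis vector, and (4) gives

$$X_{(I,i)}=\lambda_0^i-R_{ii}u_0^i-\sum_{k:\,i(k)=i}b_k\cdot q_0^k .$$

For these $k$, (15) gives $|q_0^k|\le|\sigma_0^k|/\gamma\lesssim u_0^i$, as required. It therefore suffices to prove (19) with each $X_F$ in place of $s^i$.

By (H3)(a), $X_F=B_0h_F\cdot p_0$ is an Itô process with square integrable coefficients. Its coefficient in front of $dW^k$, $k\in S$, is $B_0h_F\cdot q_0^k$. By (16) and (H3)(c), $d\langle X_F\rangle\ge\nu\,dt$ for a constant $\nu>0$.

Tanaka's formula gives

$$L_T^x(X_F)\le|X_F(T)-X_F(0)|+\Big|\int_0^T\operatorname{sgn}(X_F-x)\,dX_F\Big|,$$

so $L_T^x(X_F)$ is bounded in $L^2(\Omega)$ uniformly in $x$. By (18) and Minkowski's inequality,

$$\Big\|\int_0^Tf(X_F)\,dt\Big\|_{L^2(\Omega)}\lesssim\int_{\mathbb R}f(x)\,dx\qquad\text{for all Borel }f\ge0 .$$

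Take $f=\psi_\varepsilon^2$ for the first estimate. For the second, take $f=\psi_\varepsilon\mathbf 1_{[-1,1]}$ and note that $\psi_\varepsilon\le\varepsilon$ outside $[-1,1]$. $\square$

To estimate the state, assume (H4). For $\xi\in\mathbb R^m$ and $\varepsilon\ge0$, let $\Pi_\varepsilon(\xi)$ minimize $\frac12u^\top Ru+\xi\cdot u-\varepsilon\sum_i\log u^i$ over $u\ge0$, the last term being absent for $\varepsilon=0$. This map is $1/\alpha$-Lipschitz, and $u_\varepsilon=\Pi_\varepsilon(\xi_\varepsilon)$. Following [1], write $u_\varepsilon-u_0=e_\varepsilon+w_\varepsilon$, with

$$e_\varepsilon:=\Pi_\varepsilon(\xi_0)-\Pi_0(\xi_0),\qquad w_\varepsilon:=\Pi_\varepsilon(\xi_\varepsilon)-\Pi_\varepsilon(\xi_0).$$

The proof of (8), carried out in $\mathbb R^m$ with $R$ in place of $Q$, gives

$$|e_\varepsilon|\lesssim\sum_i\psi_\varepsilon(s^i).\tag{20}$$

For $\varepsilon>0$ we have $D\Pi_\varepsilon(\xi)=-\big(R+\operatorname{diag}(\lambda^i/u^i)\big)^{-1}$, where $u=\Pi_\varepsilon(\xi)$ and $\lambda=Ru+\xi$. Hence $w_\varepsilon=-N_\varepsilon(\xi_\varepsilon-\xi_0)$, where

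$$N_\varepsilon:=-\int_0^1D\Pi_\varepsilon\big(\xi_0+r(\xi_\varepsilon-\xi_0)\big)dr$$

is symmetric and $0\le N_\varepsilon\le\alpha^{-1}\mathrm{Id}$. This leads to the linear system

$$\begin{aligned}\eta(t)&=G(t)+\int_0^t(A_0\eta+B_0w)\,dr+\sum_{k\ge1}\int_0^tA_k\eta\,dW^k,\\ d\pi&=-\Big(A_0^\top\pi+\sum_{k\ge1}A_k^\top\chi^k+C\eta\Big)dt+\chi\,dW,\qquad\pi(T)=M\eta(T),\\ w&=-NB_0^\top\pi.\end{aligned}\tag{21}$$

We measure its solutions with the norm $\|w\|_2+\|\eta\|_{2,\infty}+\|\pi\|_{2,\infty}+\|\chi\|_2$.

**Lemma 6.** *Assume (H4). Let $N$ be a symmetric matrix process with $0\le N\le\alpha^{-1}\mathrm{Id}$, and let $G$ be continuous with $\|G\|_{2,\infty}<\infty$. Then (21) has a unique solution $\mathcal S(N,G)=(w,\eta,\pi,\chi)$, and its norm is $\lesssim\|G\|_{2,\infty}$ uniformly in $N$. If, within this class, $N_j\to N$ in measure and $\|G_j-G\|_{2,\infty}\to0$, then $\mathcal S(N_j,G_j)\to\mathcal S(N,G)$.*

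*Proof.* The first two equations define $(\eta,\pi,\chi)$ as a bounded linear function of $(w,G)$. In particular $B_0^\top\pi=Kw+\mathcal LG$ for a bounded operator $\mathcal L$. The third equation becomes $(\mathrm{Id}+NK)w=-N\mathcal LG$. Since $K\ge0$, the operator $\mathrm{Id}+NK$ has the inverse

$$\mathrm{Id}-N^{1/2}\big(\mathrm{Id}+N^{1/2}KN^{1/2}\big)^{-1}N^{1/2}K,$$

whose norm is at most $1+\|K\|/\alpha$. This proves the first assertion. The second follows from

$$(\mathrm{Id}+N_jK)(w_j-w)=-N_j\mathcal L(G_j-G)-(N_j-N)B_0^\top\pi$$

and dominated convergence. $\square$

We can now prove the improved estimates.

**Theorem 7.** *Assume (H1)–(H3), and (H4) or (H4′). Then strict complementarity holds and, for $0<\varepsilon\le1/2$,*

$$\mathcal E(\varepsilon)\lesssim\varepsilon^{3/2},\qquad J_0(u_\varepsilon)-J_0(u_0)=\varepsilon\mu(\mathcal A)+O(\varepsilon^{3/2}).\tag{22}$$

*Under (H4) we also have*

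$$\|y_\varepsilon-y_0\|_{2,\infty}+\|p_\varepsilon-p_0\|_{2,\infty}+\|q_\varepsilon-q_0\|_2\lesssim\varepsilon|\log\varepsilon|,\tag{23}$$

*and the feasible control $\hat u_\varepsilon:=\Pi_0(B_0^\top p_\varepsilon)$ satisfies*

$$\|\hat u_\varepsilon-u_0\|_{2,\infty}\lesssim\varepsilon|\log\varepsilon|,\qquad J_0(\hat u_\varepsilon)-J_0(u_0)\lesssim\varepsilon^2\log^2\varepsilon.\tag{24}$$

*Proof.* Theorem 2 and Lemma 5 give $\mathcal E(\varepsilon)\lesssim\varepsilon^{3/2}$, and hence $\mu(\mathcal D)=0$. The expansion of the cost follows from (12).

Under (H4),

$$(w_\varepsilon,y_\varepsilon-y_0,p_\varepsilon-p_0,q_\varepsilon-q_0)=\mathcal S(N_\varepsilon,G_\varepsilon),\qquad G_\varepsilon(t):=\int_0^tB_0e_\varepsilon\,dr.\tag{25}$$

By (19) and (20), $\|G_\varepsilon\|_{2,\infty}\lesssim\varepsilon|\log\varepsilon|$. Lemma 6 gives (23), and also $\|w_\varepsilon\|_2\lesssim\varepsilon|\log\varepsilon|$.

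The first bound in (24) follows from $|\hat u_\varepsilon-u_0|\le|\xi_\varepsilon-\xi_0|/\alpha$. For the second, let $\hat\lambda:=R\hat u_\varepsilon+\xi_\varepsilon$. Then $\hat\lambda\cdot(\hat u_\varepsilon-u_0)\le0$, so

$$\lambda_0\cdot(\hat u_\varepsilon-u_0)\le(\lambda_0-\hat\lambda)\cdot(\hat u_\varepsilon-u_0)\lesssim|\xi_\varepsilon-\xi_0|^2 .$$

Expanding the quadratic function $J_0$ at $u_0$ completes the proof. $\square$

**Remark.** Restrictions of this kind are needed. Take $n=m=1$, $x_0=0$, $R=M=1$, $C=0$ and $dy=u\,dt+\varsigma\,dW$. Theorem 7 applies for every $\varsigma\ne0$, whereas $u_0=0$ and $u_\varepsilon=\sqrt{\varepsilon/(1+T)}$ for $\varsigma=0$. If we keep the noise and set $M=0$ or $B_0=0$, then $u_\varepsilon-u_0=\sqrt\varepsilon$.

Nor does (H3) suffice for an arbitrary controlled diffusion. Keep $R=M=1$, $C=0$ and let $dy=u\,dt+(y-u)dW^1+dW^2$. The control $u=0$ gives $p=q^1=e^{T-t}y$, and hence $\lambda=0$. So $s\equiv0$ and $\mathcal E(\varepsilon)\asymp\varepsilon$.

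### 3.3 The leading terms

Throughout this subsection we assume (H3), (H4) and the following condition.

**(H5)** The data are deterministic and $S=\{1,\dots,d\}$. The functions $A_k,D_k$, $k\ge1$, are continuous, and $B_0^\top B_0\ge\kappa\,\mathrm{Id}$.

The processes $u_0=\Pi_0(\xi_0)$ and $\lambda_0=Ru_0+\xi_0$ have continuous paths. Let $N_0$ be the inverse of the principal submatrix of $R$ indexed by $\{i:u_0^i>0\}$, extended by zeros. Then $u_0=-N_0\xi_0$ and $N_0RN_0=N_0$.

**Lemma 8.** *The process $q_0$ has a continuous version, and*

$$|u_0|+|p_0|+|q_0|\lesssim1+|y_0|.\tag{26}$$

*In particular, $\sup_t|y_0(t)|$ has moments of all orders.*

*Proof.* Let $U:=\mathbb E_t\int_t^T|u_0|^2dr$. Since $\lambda_0\cdot u_0=0$, (5) and (6) give

$$U\lesssim(1+|y_0(t)|)\big(1+|y_0(t)|+\sqrt U\big).$$

Thus $U\lesssim1+|y_0(t)|^2$. Now (5) bounds $p_0$, and hence $u_0$, while (15) bounds $q_0$. This proves (26). The coefficients of $y_0$ then have linear growth, which gives the moments.

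For $a\in\mathbb R^n$, regarded as a constant process, let $(w,\eta,\pi,\chi)=\mathcal S(N_0,a)$. By linearity, $\eta=\Phi a$ and $\pi=\Psi a$ for continuous matrix processes $\Phi,\Psi$. Since $(Rw+B_0^\top\pi)\cdot w=0$, Lemma 3 and continuity give, almost surely, $|\Psi a|\le|\Phi a|/\gamma$ for all $a$ and $t$.

It follows that $\Psi=P\Phi$, where $P:=\Psi\Phi^\dagger$ is bounded and $\Phi^\dagger$ is the pseudo-inverse. So $\Phi$ solves a homogeneous linear stochastic differential equation with bounded coefficients and $\Phi(0)=\mathrm{Id}$. It is therefore invertible at all times.

Now take $t$, $v$ and the differences $\delta u,\delta y,\delta p$ from the proof of Lemma 4. Itô's formula gives

$$(\delta p\cdot\eta-\pi\cdot\delta y)(t+\tau)=\mathbb E_{t+\tau}\int_{t+\tau}^TB_0^\top\pi\cdot\big(\delta u+N_0B_0^\top\delta p\big)dr.\tag{27}$$

On $[t+\tau,T]$ we have $|\delta u|+|\delta\lambda|\lesssim|\delta p|\lesssim|\delta y|$, the last inequality by Lemma 3. Gronwall's lemma and (17) show that $\delta p=O(\sqrt\tau)$ in $L^2([t+\tau,T]\times\Omega)$.

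The integrand in (27) is $\lesssim|\pi||\delta p|$, and it vanishes where $u_0$ and $\tilde u_0$ have the same support. Where their supports differ at an index $i$, we have $s^i\le|\delta u^i|+|\delta\lambda^i|\lesssim|\delta p|$. By strict complementarity, the measure of that set tends to zero with $\tau$. The Cauchy–Schwarz inequality shows that (27) is $o(\sqrt\tau)$ in $L^1(\Omega)$.

By (17), this forces $q_0(t)v\cdot\eta(t)=\sigma_0(t)v\cdot\pi(t)$. Since $a$ and $v$ are arbitrary, $q_0=(\Phi^\top)^{-1}\Psi^\top\sigma_0$ almost everywhere, and the right side is continuous. $\square$

We identify $\Gamma_F$ with its sections, which are closed subsets of $[0,T]$. Define the random measures

$$\ell_F^x(dt):=\mathbf 1_{\Gamma_F}(t)\,\frac{dL_t^x(X_F)}{|q_0^\top B_0h_F|^2},\qquad\ell_F:=\ell_F^0 .$$

The denominator is the density of $\langle X_F\rangle$. It is continuous and bounded away from zero. By (18),

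$$\int_{\Gamma_F}f(t,X_F)\,dt=\int_{\mathbb R}\int_0^Tf(t,x)\,\ell_F^x(dt)\,dx.\tag{28}$$

Tanaka's formula and Lemma 8 show that $\ell_F^x([0,T])$ is bounded in $L^4(\Omega)$, uniformly in $x$.

The next lemma shows that simultaneous switches of two constraints are negligible. Let $s^*$ be the second smallest of $s^1,\dots,s^m$, with $s^*:=\infty$ if $m=1$.

**Lemma 9.** *We have $\int_0^Tdt/s^*\in L^2(\Omega)$. Almost surely, the measures $\ell_F$ are carried by pairwise disjoint Lebesgue-null sets, and $\ell_F^x\to\ell_F$ weakly as $x\to0$.*

*Proof.* Fix $F=(I,i)$ and $j\ne i$. Put $F':=(I\setminus\{j\},j)$ and $Z:=(X_F,X_{F'})$. By (13),

$$|Z|\lesssim s^i+s^j\quad\text{on }\Gamma_F.\tag{29}$$

The bounded vectors $h_F,h_{F'}$ are uniformly independent, because $h_F^i=h_{F'}^j=1$ and $h_{F'}^i=0$. By (16) and (H5), the diffusion matrix of $Z$ is at least $\nu\,\mathrm{Id}$ for some $\nu>0$. By Lemma 8 it is bounded along each path.

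For $\delta>0$ let $f_\delta(z):=(|z|^2+\delta)^{1/2}$ on $\mathbb R^2$. Then $|\nabla f_\delta|\le1$, and the Hessian of $f_\delta$ has eigenvalues $1/f_\delta$ and $\delta/f_\delta^3$. Itô's formula gives

$$\frac\nu2\int_0^T\frac{dt}{f_\delta(Z)}\le|Z(T)-Z(0)|-\int_0^T\nabla f_\delta(Z)\cdot dZ .$$

The right side is bounded in $L^2(\Omega)$ uniformly in $\delta$. So $\int_0^Tdt/|Z|\in L^2(\Omega)$, and (29) gives the first assertion.

The Hessian of $f_\delta$ is bounded by $1/|z|$. We may therefore let $\delta\downarrow0$ in Itô's formula, by dominated convergence, and find that $|Z|$ is an Itô process.

Consider the non-negative semimartingale $V:=|Z|-|X_F|$. By Tanaka's formula, $\mathbf 1_{\{V=0\}}dV=\frac12dL^0(V)$ is a non-negative measure. Hence so is $\mathbf 1_{\{Z=0\}}dV$. On the other hand, $\{Z=0\}$ is Lebesgue-null, so

$$\mathbf 1_{\{Z=0\}}dV=-\mathbf 1_{\{Z=0\}}dL^0(X_F).$$

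Thus $dL^0(X_F)$ does not charge $\{Z=0\}$. By (14) and (29), it does not charge $\Gamma_F\cap\{s^j=0\}$.

Consequently $\ell_F$ is carried by $\Gamma_F\cap\{s^i=0,\ s^j>0\text{ for all }j\ne i\}$. These sets are disjoint for distinct facets, and they are Lebesgue-null by Theorem 7. By continuity of $u_0$ and $\lambda_0$, each lies in the interior of the corresponding $\Gamma_F$, relative to $[0,T]$.

So $dL^0(X_F)$ does not charge the boundary of $\Gamma_F$. The weak convergence follows from the joint continuity of $L(X_F)$ and the continuity of $q_0$. $\square$

**Lemma 10.** *On $\Gamma_F$, with $F=(I,i)$, we have*

$$|e_\varepsilon-g_\varepsilon(\rho_F,X_F)h_F|\lesssim\sum_{j\ne i}\psi_\varepsilon(s^j).$$

*Proof.* Denote the sum by $r$. Write $e:=e_\varepsilon$, $u:=u_0+e$ and $\lambda:=\lambda_0+Re$, so that $u^j\lambda^j=\varepsilon$ for all $j$. By (20), $|e|+|Re|\le c\sqrt\varepsilon$.

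For $j\in I$ we have $(Re)^j=\varepsilon/u^j$. This is at most $c\sqrt\varepsilon$, and at most $2\varepsilon/s^j$ if $s^j\ge2c\sqrt\varepsilon$. Hence $|(Re)^j|\lesssim r$. In the same way, $|e^j|=\varepsilon/\lambda^j\lesssim r$ for $j\in I'$.

The vector $f:=e-e^ih_F$ therefore satisfies $f^i=0$, $|f^j|\lesssim r$ for $j\in I'$, and $|(Rf)^j|\lesssim r$ for $j\in I$. Thus $\alpha|f|^2\le f\cdot Rf\lesssim r|f|$, and $|f|\lesssim r$.

By (14), $\lambda^i-\rho_Fu^i=X_F+(Rf)^i$. So (7) yields

$$e^i=\varphi_\varepsilon\big(\rho_F,X_F+(Rf)^i\big)-\varphi_0(\rho_F,X_F)=g_\varepsilon(\rho_F,X_F)+O(r).\qquad\square$$

**Lemma 11.** *We have $\sum_F\mathbb E\,\ell_F([0,T])>0$.*

*Proof.* Suppose that all the $\ell_F$ vanish almost surely. By (14), (28) and Lemma 9,

$$\operatorname{Leb}\{t:\min_js^j(t)\le\delta\}=o(\delta)\quad\text{a.s.}\tag{30}$$

*Step 1: the active set is constant.* For $I\subset\{1,\dots,m\}$, let $Y_I$ be the minimum of the $m$ processes

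$$X_{(I,j)}\quad(j\notin I),\qquad-X_{(I\setminus\{j\},j)}\quad(j\in I).$$

Solve $\lambda=Ru+\xi_0$ with $\lambda^j=0$ on $I$ and $u^j=0$ off $I$, without sign constraints. By (13), the processes above equal $\lambda^j$ and $\rho_{(I\setminus\{j\},j)}u^j$, respectively. Hence $Y_I>0$ if and only if $u_0$ has support $I$ and $\min_js^j>0$. In that case $Y_I\asymp\min_js^j$.

By repeated use of Tanaka's formula and (26),

$$dY_I=d\mathcal M+b\,dt-dV,$$

where $V$ is nondecreasing, $|b|\lesssim1+|y_0|$, and $\mathcal M$ is a local martingale with $\nu\le d\langle\mathcal M\rangle/dt\lesssim1+|y_0|^2$. From (18), (30) and right-continuity in $x$, we get $L^0(Y_I)=0$. So $dY_I^+=\mathbf 1_{\{Y_I>0\}}dY_I$ and, for $c>0$,

$$d\big(1-e^{-cY_I^+}\big)=ce^{-cY_I^+}\mathbf 1_{\{Y_I>0\}}\Big(dY_I-\frac c2\,d\langle\mathcal M\rangle\Big).$$

Stop when $|y_0|$ reaches a given level, and take $c$ large. Then $1-e^{-cY_I^+}$ is a non-negative supermartingale. Letting the level tend to infinity, we see that $Y_I(0)\le0$ implies $Y_I\le0$ on $[0,T]$.

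The numbers $Y_I(0)$ are deterministic, and at most one is positive. By strict complementarity, at almost every $(t,\omega)$ some $Y_I$ is positive. Hence one fixed $Y_I$ is positive almost everywhere, and $Y_I(T)\ge0$ a.s. In particular there is a deterministic $a\ne0$ such that

$$\bar b^\top My_0(T)\ge0\quad\text{a.s.},\qquad\text{where }\bar b:=B_0(T)a\ne0.\tag{31}$$

*Step 2: (31) is impossible.* The process $v:=\sigma_0^\dagger B_0a$ is bounded and satisfies $\sigma_0v=B_0a$. Fix $\Lambda\ge1$ and $\tau\in(0,T)$. Girsanov's theorem gives a probability $\mathbb P'\sim\mathbb P$, equal to $\mathbb P$ on $\mathcal F_{T-\tau}$, under which $y_0$ has the additional drift $-(\Lambda/\tau)\mathbf 1_{[T-\tau,T]}B_0a$.

By (26) and Gronwall's lemma, $\mathbb E'\sup_t|y_0|^2\lesssim\Lambda^2$, uniformly in $\tau$. Since $B_0$ is Lipschitz,

$$\mathbb E'y_0(T)=\mathbb Ey_0(T-\tau)-\Lambda\bar b+O(\Lambda\tau).$$

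Inequality (31) also holds $\mathbb P'$-a.s. Therefore $0\le c-\Lambda(\kappa|\bar b|^2-c\tau)$, with $c$ independent of $\Lambda$ and $\tau$. This fails for small $\tau$ and large $\Lambda$. $\square$

The last theorem shows that the orders in Theorem 7 are attained by every problem of the present class.

**Theorem 12.** *Assume (H1)–(H5), with the uncontrolled diffusion of (H4). Then*

$$\lim_{\varepsilon\downarrow0}\frac{\|u_\varepsilon-u_0\|_2^2}{\varepsilon^{3/2}}=\frac83\sum_F\mathbb E\int_0^T\frac{|h_F|^2}{\sqrt{\rho_F}}\,d\ell_F\in(0,\infty).\tag{32}$$

*Let $G(t):=\sum_F\int_0^tB_0h_F\,d\ell_F$ and $(w,\eta,\pi,\chi):=\mathcal S(N_0,G)$. Then $\eta\ne0$ and, in the norms of (23),*

$$\frac{(y_\varepsilon-y_0,\ p_\varepsilon-p_0,\ q_\varepsilon-q_0)}{\varepsilon|\log\varepsilon|}\longrightarrow(\eta,\pi,\chi).\tag{33}$$

*Proof.* Put $\theta_\varepsilon:=\varepsilon|\log\varepsilon|$ and $e_{F,\varepsilon}:=\mathbf 1_{\Gamma_F}\,g_\varepsilon(\rho_F,X_F)h_F$. By strict complementarity, almost every point lies in exactly one $\Gamma_{(I,i)}$ for each $i$. Apply Lemma 10 to an index $i$ that minimizes $s^i$, and (14) to the other indices. This gives

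$$\Big|e_\varepsilon-\sum_Fe_{F,\varepsilon}\Big|+\Big||e_\varepsilon|-\Big(\sum_F|e_{F,\varepsilon}|^2\Big)^{1/2}\Big|\lesssim\psi_\varepsilon(s^*).\tag{34}$$

*The control.* The function $\varepsilon^{-3/2}\psi_\varepsilon(s^*)^2$ is bounded by $1/s^*$ and tends to zero almost everywhere. By Lemma 9, $\|\psi_\varepsilon(s^*)\|_2=o(\varepsilon^{3/4})$. Also $\|w_\varepsilon\|_2\lesssim\theta_\varepsilon=o(\varepsilon^{3/4})$. So it suffices to find the limit of $\varepsilon^{-3/2}\sum_F\|e_{F,\varepsilon}\|_2^2$.

By (28) and scaling,

$$\varepsilon^{-3/2}\|e_{F,\varepsilon}\|_2^2=\int_{\mathbb R}\mathbb E\Big(\int_0^T|h_F|^2g_1(\rho_F,x)^2\,d\ell_F^{\sqrt\varepsilon x}\Big)dx .$$

The expectation is $\lesssim(1+|x|)^{-2}$. By Lemma 9 and the $L^4$ bound, it converges for each $x$ to the same expression with $\ell_F$. The substitution $x=2\sqrt\rho\sinh r$ gives

$$\int_{\mathbb R}g_1(\rho,x)^2dx=\frac4{\sqrt\rho}\int_0^\infty e^{-2r}\cosh r\,dr=\frac8{3\sqrt\rho}.$$

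This proves (32). The limit is positive by Lemma 11.

*The state and adjoint state.* By (25), linearity and Lemma 6, it suffices to show that $N_\varepsilon\to N_0$ in measure and that $\|G_\varepsilon/\theta_\varepsilon-G\|_{2,\infty}\to0$.

Every sequence $\varepsilon\downarrow0$ has a subsequence along which $\xi_\varepsilon\to\xi_0$ almost everywhere. At a point where this holds and all $s^i>0$, the ratio $\lambda^i/u^i$ in the formula for $D\Pi_\varepsilon$ tends to $0$ if $u_0^i>0$, and to $\infty$ otherwise. Hence $N_\varepsilon\to N_0$ at that point. This proves convergence in measure.

Let $G^x(t):=\sum_F\int_0^tB_0h_F\,d\ell_F^x$. The measures $\ell_F$ have no atoms, so Lemma 9 gives $G^x\to G$ uniformly on $[0,T]$, almost surely, as $x\to0$. By the $L^4$ bound, $\|G^x-G\|_{2,\infty}$ is bounded and tends to zero.

We also have $\psi_\varepsilon(s^*)\le\varepsilon/s^*$, $g_\varepsilon(\rho_F,x)\le\varepsilon$ for $|x|\ge1$, and

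$$|g_\varepsilon(\rho_F,x)-\psi_\varepsilon(x)|\lesssim\frac{\varepsilon^{3/2}}{(\sqrt\varepsilon+|x|)^2}.$$

The integral over $\mathbb R$ of the last bound is $O(\varepsilon)$. Thus (28), (34) and Lemma 9 yield

$$\Big\|G_\varepsilon-\int_{-1}^1\psi_\varepsilon(x)\,G^x\,dx\Big\|_{2,\infty}\lesssim\varepsilon .$$

The measures $\theta_\varepsilon^{-1}\psi_\varepsilon(x)\,dx$ on $[-1,1]$ concentrate at zero, and their mass $2\log(1+\varepsilon^{-1/2})/|\log\varepsilon|$ tends to $1$. Minkowski's inequality gives $\|G_\varepsilon/\theta_\varepsilon-G\|_{2,\infty}\to0$, and (33) follows.

Finally, suppose that $\eta=0$. Then (21) shows that $G$ is absolutely continuous. But the $\ell_F$ are carried by disjoint Lebesgue-null sets, and $B_0h_F\ne0$. So all the $\ell_F$ vanish, which contradicts Lemma 11. $\square$
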